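# Exact Approximation Thresholds for Deep Submodular Functions of Bounded Depth or Balanced Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a monotone deep submodular function (DSF), given as an explicit network, over a matroid of rank $k$. Bai, Noble and Bilmes proved a guarantee that depends on the width of the first layer and on $\kappa=kw_{\min}/w_{\max}$, and that vanishes as $\kappa\to0$. For every fixed $\kappa>0$, with no restriction on depth or width, we show that the optimal ratio is a Poisson correlation gap $\gamma(\kappa)>1-1/e$. Projected supergradient ascent with pipage rounding attains $(1-\epsilon)\gamma(\kappa)$ in expectation, and attaining $\gamma(\kappa)+\epsilon$ is NP-hard.

At fixed depth, we prove the analogous result for every $\kappa\ge0$ and every prescribed family of activations containing the identity. The case $\kappa=0$ allows arbitrary nonnegative weights. The thresholds are defined by a variational formula, which we evaluate for one layer and for power activations. For example, two layers of square-root or identity units have threshold $0.694\ldots$. The running time is polynomial for fixed parameters, with a large exponent.

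## 1 Introduction

A set function is submodular if the gain from adding an element can only shrink as the set grows. Monotone submodular functions can be maximized over a matroid to within $1-1/e$ [7], and this factor is optimal already for coverage functions [13]. Objectives used in machine learning often have more structure. Deep submodular functions [6] are computed by networks with nonnegative weights and concave activations, and an algorithm can inspect that network.

Bai, Noble and Bilmes [2] showed that doing so helps. Let $V^{(1)}$ be the first layer, let $w_{\min},w_{\max}$ be its extreme weights, and put $\kappa=kw_{\min}/w_{\max}$. They maximize the natural concave extension and round, obtaining the ratio

$$\max_{0<\delta<1}(1-\epsilon)(1-\delta)\left[1-|V^{(1)}|e^{-\delta^2\kappa}\right].\tag{1}$$

This is useful when $\kappa$ is large. It gives nothing if a single first-layer weight is zero, and it does not depend on the activations. The concave extension can itself be a poor relaxation. For $f(A)=\sum_{i=1}^n\sqrt{|A\cap\{i\}|}$ and $k=1$, its maximum is $\sqrt n$ while the optimum is $1$.

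We replace (1) by the exact threshold. Our contributions are as follows.

1. For every fixed $\kappa>0$, and arbitrary depth, width and activations, we attain $(1-\epsilon)\gamma(\kappa)$ (Theorem 3). The constant $\gamma(\kappa)$ exceeds both (1) and $1-1/e$.
2. For every fixed depth, every $\kappa\ge0$, and every list $\Phi$ of permitted activations that includes the identity in each layer, we attain $(1-\epsilon)\gamma(\Phi,\kappa)$ (Theorem 3). One algorithm serves all $\Phi$ and $\kappa$.
3. Improving either ratio by a constant is NP-hard, even for partition matroids (Theorem 4). The bounds match at each $\kappa$, with no asymptotic error term.
4. We evaluate the threshold for one layer and for power activations at every fixed depth, and we bound $\gamma(\kappa)$ explicitly (Theorem 5).

Two constructions underlie the algorithm. One is a nested linear program that is rebuilt at each iterate, and whose solutions can be realized by a larger network with the same activations. The other reduces depth by reading a DSF as an optimal stopping problem.

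### 1.1 Related work

The closest results concern a single layer. For sums $\sum_j a_j\phi(|A\cap E_j|)$, Barman, Fawzi and Fermé [3] attain the Poisson concavity ratio of $\phi$ and prove it optimal for sublinear $\phi$, extending [4, 10]. Fahrbach, Liaee and Zadimoghaddam [12] give a faster algorithm under a cardinality constraint. Husić, Koh, Loho and Végh [16], building on [7, 20], show that sums of monotone $M^\natural$-concave functions can be maximized to within the smallest correlation gap [1] of a summand.

These algorithms rely on computing the concave closure of each summand. A second-layer unit of a DSF can be an arbitrary coverage function, for which that computation is NP-hard. The curvature bound $1-c/e$ [21] applies at any depth, but equals $1-1/e$ for fully curved functions.

We borrow several ideas. The outer scheme of ascent followed by rounding is that of [2], and we analyze it with Zinkevich's regret bound [22]. Building a relaxation for the current point is the round-or-cut idea [8]. Separating a few large elements from a concentrated remainder is standard for submodular functions; see [9, 14]. Our reduction follows Feige [13] and [3], with an arbitrary gap instance as the gadget. Matching an algorithm with a hardness result through a variational constant is in the spirit of Raghavendra [18]. For power activations we use concavity under Poisson rounding, an idea of Dughmi, Roughgarden and Yan [11].

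## 2 Background and Problem Setup

Let $V$ have $n$ elements. We identify elements and sets with their indicator vectors. We write $x_R$ for the restriction of $x$ to $R$, $x(R)=\sum_{i\in R}x_i$, and $G(d\mid z)=G(z+d)-G(z)$.

### 2.1 Deep submodular functions

An *activation* is a continuous, nondecreasing, concave function $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$.

**Definition 1.** A *network of depth $K$* has layers $0,\dots,K$. A node $u$ of layer $0$, called a *leaf*, computes $F_u(z)=b_u+w_u\cdot z$. A node $v$ of layer $h\ge1$ computes

$$F_v=\phi_v(G_v),\qquad G_v=\sum_{u\text{ in layer }h-1}a_{vu}F_u,$$

where $\phi_v$ is an activation. The output is $F=\sum_va_vF_v$, summed over layer $K$. All coefficients are nonnegative rationals. A *DSF* is the restriction to sets of a network whose biases $b_u$ are zero.

Let $\Phi=(\Phi_1,\dots,\Phi_K)$ be a list of sets of activations. **Throughout, each $\Phi_h$ contains the identity**, so connections may skip layers. A network has *type $\Phi$* if layer $h$ takes its activations from $\Phi_h$.

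### 2.2 The constrained problem

We are given a DSF $f$ and an independence oracle for a matroid of rank $k$, which we may assume has no loops. Let $\mathcal P$ be its base polytope, and let $\mathrm{OPT}$ be the largest value of $f$ on an independent set. Fix a rational $\kappa\ge0$.

**Definition 2.** An instance is *$\kappa$-balanced* if $k\min_iw_u(i)\ge\kappa\max_iw_u(i)$ for every leaf $u$.

Every instance is $0$-balanced, and $kw_{\min}/w_{\max}\ge\kappa$ implies that it is $\kappa$-balanced.

At each leaf, subtract $\min_iw_u(i)$ from all weights and add the bias $k\min_iw_u(i)$. This preserves the value of every base. From now on $F$ denotes the resulting network. For a $\kappa$-balanced instance it satisfies

$$b_u\ge\kappa\|w_u\|_\infty\quad\text{for every leaf }u.\tag{2}$$

Let $\mathcal N(\Phi,\kappa)$ be the class of networks of type $\Phi$ that satisfy (2), with any widths and any number of inputs.

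For running times, $N\ge\max(n,2)$ bounds the input length, and the positive values of all $F_v,G_v$ on sets are assumed to lie in $[2^{-N},2^N]$. We consider only activations that can be evaluated to relative error $\tau$ in time polynomial in $N$, $1/\tau$ and the length of the argument. We suppress polynomial factors in the length of a query point $x$.

### 2.3 The Poisson gap

Let $\mathrm{Poi}(y)$ be a vector of independent Poisson variables with means $y_i$, and let $P_G(y)=\mathbb E\,G(\mathrm{Poi}(y))$.

**Definition 3.** The *Poisson gap* is

$$\gamma(\Phi,\kappa)=\inf_{H,Y}\frac{P_H(\mathbb EY)}{\mathbb EH(Y)}.$$

Here $H\in\mathcal N(\Phi,\kappa)$, and $Y$ is a finitely supported random vector of nonnegative integers with $\mathbb EH(Y)>0$. Let $\gamma(\kappa)$ be the infimum of $\gamma(\Phi,\kappa)$ over all depths and all $\Phi$.

We collect some standard facts.

**Lemma 1.** *Let $G$ be one of $F_v,G_v,F$, possibly with its argument shifted by a fixed nonnegative vector.*

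*(a) $G$ is nonnegative, continuous, nondecreasing and concave, and $G(d\mid z)$ is nonincreasing in $z$ for $d\ge0$. In particular, $G$ is subadditive, and $G(d\mid z)\le\sum_id_iG(i\mid z)$ for integer $d\ge0$.*

*(b) $\partial_iP_G(y)=\mathbb E\,G(i\mid\mathrm{Poi}(y))$. Moreover, $y\cdot\nabla P_G(y)\le P_G(y)$, and $P_G(ty)\le tP_G(y)$ for $t\ge1$.*

*(c) $\operatorname{Var}G(\mathrm{Poi}(y))\le\sum_iy_i\,\mathbb E[G(i\mid\mathrm{Poi}(y))^2]$.*

*(d) The multilinear extension of $S\mapsto G(S)$ is at least $P_G$ on $[0,1]^V$.*

*Proof.* The properties in (a) hold for leaves and are preserved by nonnegative sums and activations [6]. The formula in (b) follows by differentiating the Poisson probabilities. With (a), it shows that $t\mapsto P_G(ty)$ is nonnegative and concave, which gives the rest of (b). Part (c) is the Poisson Poincaré inequality [17]. For (d), apply one coordinate at a time the inequality $\psi(j)\le\psi(0)+j(\psi(1)-\psi(0))$, valid for concave $\psi$ and integers $j\ge0$. ∎

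## 3 A Concave Relaxation Adapted to the Current Point

The next theorem supplies our supergradients.

**Theorem 1.** *Given $F\in\mathcal N(\Phi,\kappa)$ of depth $K$, a rational $x\in[0,1]^V$ and $0<\epsilon<1$, one can compute in time $N^{O(K^5/\epsilon^4)}$ an affine function $\ell$ with nonnegative slopes such that, for $\gamma=\gamma(\Phi,\kappa)$,*

$$\ell(S)\ge F(S)\quad\text{for all }S\subseteq V,\qquad\gamma\,\ell(x)\le(1+\epsilon)P_F(x).\tag{3}$$

We give the construction here and complete the proof in Appendix A. Put $q=\lceil10K/\epsilon\rceil$ and $\delta=1/q$.

### 3.1 Seeds

We first give each node a few elements for free, so that most other elements become small there.

Fix a non-leaf node $v$ and a set $R\subseteq V$. For $Z\in\mathbb Z_+^R$, let $B(Z)\subseteq R$ be a set that contains every $i\in R$ with $G_v(i\mid Z)>2\delta^2G_v(Z)$, and no $i$ with $G_v(i\mid Z)\le\delta^2G_v(Z)$. The slack lets us compute such a set from approximate evaluations. Call $Z$ a *seed* if $\|Z\|_1\le q^2$ and $x(B(Z))\le q^3$.

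**Lemma 2.** *There is a distribution $\pi_{v,R}$ on seeds with $\mathbb EZ\le\delta x_R$. It can be computed in time $N^{O(q^2)}$.*

*Proof.* This is a linear feasibility problem with one variable per seed. By separation, it suffices to find, for each $p\ge0$, a seed with $p\cdot Z\le\delta\,p\cdot x_R$.

Call $i\in R$ cheap if $p_i\le p\cdot x_R/q^3$. The other elements have total $x$-mass at most $q^3$. If there is no cheap element, take $Z=0$. Otherwise start from $0$ and, $q^2$ times, add a cheap element with the largest marginal value for $G_v$, allowing repetitions.

The gains are nonincreasing, so at the end $G_v(i\mid Z)\le G_v(Z)/q^2$ for every cheap $i$. Thus $B(Z)$ contains no cheap element, and $Z$ is a seed. Its price is at most $q^2\,p\cdot x_R/q^3=\delta\,p\cdot x_R$. ∎

### 3.2 The nested program

We unfold the network into a forest of *sites* $s=(v,R,Z)$.

- The top sites are $(v,V,Z)$, for $v$ in layer $K$ and $Z$ in the support of $\pi_{v,V}$. Their weights are $a_s=a_v\pi_{v,V}(Z)$.
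- For a site $s=(v,R,Z)$ with $v$ not a leaf, let $B_s=B(Z)$ and $R'=R\setminus B_s$. Its children are $s'=(u,R',Z')$, for $u$ in the layer below and $Z'$ in the support of $\pi_{u,R'}$. Their weights are $a_{s'}=a_{vu}\pi_{u,R'}(Z')$.
- For a leaf $u$, we let $\pi_{u,R}$ be concentrated on $0$.

Let $A_s$ be the sum of the seeds on the path from the top to $s$, inclusive.

For each non-leaf node $v$, choose a rational piecewise linear activation $\tilde\phi_v$ with

$$\tilde\phi_v\le\phi_v\text{ everywhere},\qquad\tilde\phi_v\ge\phi_v/(1+\delta)\text{ on }[2^{-N},2^N].\tag{4}$$

One can take the least nondecreasing concave function above the origin and above lower estimates of $\phi_v$ on a geometric grid of $O(N/\delta)$ points. Also compute rationals $c_{v,D}\in[F_v(D)/(1+\delta),F_v(D)]$ for all sets $D$ of size $q^4$.

For a site $s=(v,R,Z)$, a *context* $C\subseteq V\setminus R$ and $y\in[0,1]^R$, we define $U_s(C,y)$ recursively. At a leaf, $U_s(C,y)=F_v(A_s+C+y)$. Otherwise,

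$$U_s(C,y)=\max\ \sum_L\lambda_L\,\tilde\phi_v\Big(\sum_{s'}a_{s'}U_{s'}(C\cup L,y^L)\Big)+\sum_D\beta_D\,c_{v,D}\tag{5}$$

subject to

$$\lambda,\beta\ge0,\quad\sum_L\lambda_L=1,\quad y^L\in[0,1]^{R'},\quad\sum_L\lambda_L(L+y^L)+\sum_D\beta_DD\le y.\tag{6}$$

Here $s'$ ranges over the children of $s$, $L$ over the subsets of $B_s$ of size less than $q^4$, and $D$ over the subsets of $B_s$ of size exactly $q^4$. Finally, let

$$U(y)=\sum_{s\text{ top}}a_sU_s(\emptyset,y).$$

Thus a site chooses a few of its large elements integrally and passes its small elements down fractionally. Any further large elements are grouped into *bundles* $D$ and credited additively.

**Lemma 3.** *$U(S)\ge(1+\delta)^{-K}F(S)$ for every $S\subseteq V$.*

**Lemma 4.** *$\gamma(\Phi,\kappa)\,U(x)\le c^KP_F(x)$, where $c=(1+\delta)^2/(1-\delta)$.*

Lemma 4 is the main step. Different sites may make inconsistent choices, so a solution need not describe any distribution on subsets of $V$. It does describe a distribution on the inputs of a larger network in $\mathcal N(\Phi,\kappa)$. We show that the Poisson value of that network exceeds that of $F$ by only a small factor.

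### 3.3 Removing the dependence on depth

When $\kappa>0$ and we are free to change the activations, bounded depth suffices at any given point.

**Theorem 2.** *Let $\kappa>0$, and let $F$ be a network of any depth satisfying (2). Given a rational $x\in[0,1]^V$ and $0<\epsilon<1$, one can compute, in time polynomial in $N$, $1/\epsilon$ and $1/\kappa$, a network $\tilde F$ of depth $O(\epsilon^{-21}\min(1,\kappa)^{-7})$ that satisfies (2) and*

$$\tilde F(S)\ge F(S)\quad\text{for all }S\subseteq V,\qquad P_{\tilde F}(x)\le(1+\epsilon)P_F(x).$$

The proof is in Appendix B. Applying Theorem 2 and then Theorem 1, each with accuracy $\epsilon/3$, gives (3) with $\gamma=\gamma(\kappa)$ at any depth.

## 4 Projected Supergradient Ascent

Assume that $1/\epsilon$ is an integer. Compute a rational $\Lambda$ with $\max_iF(i)\le\Lambda\le2\max_iF(i)$. Every element lies in a base, so $\Lambda\le2\,\mathrm{OPT}$. If $\Lambda=0$, every base is optimal, so assume $\Lambda>0$.

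> **Algorithm 1.** Let $T=n^2/\epsilon^2$ and $\eta=1/(\Lambda\sqrt T)$, and let $x_1$ be any base. For $t=1,\dots,T$:
>
> 1. Compute an affine function with nonnegative slopes satisfying (3) at $x_t$.
> 2. Cap its slopes at $\Lambda$ and round them up to multiples of $\epsilon\Lambda/n$. Call the result $\ell_t$ and its slope vector $p_t$.
> 3. Let $x_{t+1}$ be the Euclidean projection of $x_t+\eta p_t$ onto $\mathcal P$.
>
> Return a uniformly random $\hat x$ among $x_1,\dots,x_T$.

Projection onto a base polytope reduces to submodular minimization and takes polynomial time [15]. The rounding in step 2 keeps the lengths of the iterates polynomial.

**Lemma 5.** *Algorithm 1 satisfies $\mathbb EP_F(\hat x)\ge(1-5\epsilon)\gamma\,\mathrm{OPT}$.*

*Proof.* Let $X$ be the set of elements whose slopes were capped in iteration $t$. Since $F(S)\le F(S\setminus X)+\Lambda|S\cap X|$, we still have $\ell_t\ge F$ on sets. Rounding adds at most $\epsilon\Lambda$ at $x_t$, so

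$$\gamma\,(\ell_t(x_t)-\epsilon\Lambda)\le(1+\epsilon)P_F(x_t).$$

Let $X^*$ be an optimal base. Projection does not increase distances to $X^*$, so

$$\|x_{t+1}-X^*\|^2\le\|x_t-X^*\|^2-2\eta\,p_t\cdot(X^*-x_t)+\eta^2n\Lambda^2.$$

Summing over $t$ gives $\frac1T\sum_t(\ell_t(X^*)-\ell_t(x_t))\le n\Lambda/\sqrt T=\epsilon\Lambda$. Therefore

$$(1+\epsilon)\,\mathbb EP_F(\hat x)\ge\gamma(\mathrm{OPT}-2\epsilon\Lambda)\ge(1-4\epsilon)\gamma\,\mathrm{OPT}.\qquad∎$$

## 5 Pipage Rounding and the Optimal Guarantee

Given $\hat x\in\mathcal P$, randomized pipage rounding returns a base $\hat X$ in polynomial time. For every submodular function, the expected value of $\hat X$ is at least the multilinear extension at $\hat x$ [7].

**Theorem 3 (Main theorem).** *Let $0<\epsilon<1$. On $\kappa$-balanced instances, Algorithm 1 with pipage rounding returns a base $\hat X$ with the following guarantees.*

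*(a) If $\kappa\ge0$ and $f$ has type $\Phi$ and depth $K$, then*

$$\mathbb Ef(\hat X)\ge(1-\epsilon)\,\gamma(\Phi,\kappa)\,\mathrm{OPT},$$

*and the running time is $N^{O(K^5/\epsilon^4)}$.*

*(b) If $\kappa>0$ and $f$ has any depth and any activations, then*

$$\mathbb Ef(\hat X)\ge(1-\epsilon)\,\gamma(\kappa)\,\mathrm{OPT},$$

*and the running time is $N^{\mathrm{poly}(1/\epsilon,1/\kappa)}$.*

*Proof.* Run Algorithm 1 with accuracy $1/\lceil5/\epsilon\rceil$. Implement step 1 by Theorem 1 in case (a), and by Theorems 2 and 1 in case (b). Since $f=F$ on bases, Lemma 1(d) gives $\mathbb Ef(\hat X)\ge\mathbb EP_F(\hat x)$. Now apply Lemma 5. ∎

Both constants are optimal unless NP = RP, by the following theorem, proved in Appendix C.

**Theorem 4.** *Fix $\Phi$, $\kappa\ge0$ and $\epsilon>0$. It is NP-hard to approximate $\kappa$-balanced instances of type $\Phi$ within $\gamma(\Phi,\kappa)+\epsilon$, even for partition matroids. Consequently, it is NP-hard to approximate general $\kappa$-balanced instances within $\gamma(\kappa)+\epsilon$.*

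We next turn to the values of the thresholds. Let

$$\alpha(\kappa)=1-\max_{j\in\mathbb Z,\ j\ge1}\ \frac{j}{j+\kappa}\cdot\frac{e^{-j}j^j}{j!}.$$

**Theorem 5.**

*(a) If $K=1$ and all activations are permitted, then $\gamma(\Phi,\kappa)=\alpha(\kappa)$.*

*(b) For $\kappa>0$, we have $1-\frac1{4\sqrt\kappa}\le\gamma(\kappa)\le\alpha(\kappa)$. If $\kappa\le e^2/4$, then also $\gamma(\kappa)\ge1-\frac e{e^2+4\kappa}$. In particular, $\gamma(\kappa)>1-1/e$ for every $\kappa>0$.*

*(c) Let $\Phi_h=\{t\mapsto t^p:p\in E_h\}$, where $1\in E_h\subseteq(0,1]\cap\mathbb Q$, and let $E=\{p_1\cdots p_K:p_h\in E_h\}$. Then*

$$\gamma(\Phi,\kappa)=\inf_{p\in E}\ \inf_{j\in\mathbb Z,\ j\ge1}\ \mathbb E\left[\left(\frac{\kappa+\mathrm{Poi}(j)}{\kappa+j}\right)^p\right].$$

*This equals $\inf_{p\in E}\mathbb E[\mathrm{Poi}(1)^p]$ when $\kappa=0$, and is at least $1-\frac1{4\kappa}$ when $\kappa>0$.*

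The proof is in Appendix D. By (c), $K$ layers of square-root or identity units with arbitrary nonnegative weights have threshold $\mathbb E[\mathrm{Poi}(1)^{2^{-K}}]$. For $K=1,2,3$ this is $0.773\ldots$, $0.694\ldots$ and $0.661\ldots$. The first value was known for $0/1$ first-layer weights [3].

The constant $\gamma(\kappa)$ exceeds (1) for every $\kappa>0$. Indeed, a term of (1) is at most $1-\kappa^{-1/2}$ if $\delta\ge\kappa^{-1/2}$, and at most $1-1/e$ otherwise. The table evaluates (1) in its most favorable case, $|V^{(1)}|=1$ and $\epsilon\to0$.

| $\kappa$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| Guarantee (1) | 0.01 | 0.12 | 0.48 | 0.79 |
| $\gamma(\kappa)$ is at least | 0.651 | 0.761 | 0.920 | 0.975 |
| $\gamma(\kappa)$ is at most | 0.666 | 0.817 | 0.938 | 0.981 |

Our algorithm uses $O(n^2/\epsilon^2)$ iterations, as does that of [2], but each iteration is far more expensive. We have no closed form for $\gamma(\kappa)$, and we do not know whether it equals $\alpha(\kappa)$. For restricted activations at unbounded depth, Theorem 3(a) does not give polynomial time.

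## A Proof of Theorem 1

We first prove the two lemmas of Section 3.2.

### A.1 Proof of Lemma 3

We show by induction that a site $s=(v,R,Z)$ in layer $h$ satisfies

$$U_s(C,S)\ge(1+\delta)^{-h}F_v(C\cup S)\qquad\text{for all }S\subseteq R.$$

For leaves this is monotonicity. Otherwise, partition $S\cap B_s$ into bundles $D_1,\dots,D_j$ and a remainder $L$ of size less than $q^4$. Set $\lambda_L=1$, $y^L=S\setminus B_s$ and $\beta_{D_1}=\dots=\beta_{D_j}=1$, with all other variables zero. This satisfies (6).

Let $S'=C\cup L\cup(S\setminus B_s)$. By induction, the argument of $\tilde\phi_v$ is at least $(1+\delta)^{1-h}G_v(S')$. By concavity and (4), the objective is at least

$$(1+\delta)^{-h}\Big(F_v(S')+\sum_{i=1}^jF_v(D_i)\Big).$$

Subadditivity completes the induction. Summing over the top sites proves the lemma. ∎

### A.2 Proof of Lemma 4

**Step 1: $U$ is the value of a linear program.** The sets $B_s$ along a path are disjoint, so a context determines the choices $L$ that led to it. Unroll (5), and multiply every quantity attached to a pair $(s,C)$ by the product of the $\lambda$'s that lead to that pair.

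The constraints (6) and the leaf values become linear. The bound $y^L\le\mathbf 1$ becomes $\hat y^L\le\hat\lambda_L\mathbf 1$, where hats denote the scaled variables. Writing $\tilde\phi_v(t)=\min_j(r_j+r'_jt)$, the $L$-th term of (5) is a variable bounded above by

$$r_j\hat\lambda_L+r'_j\sum_{s'}a_{s'}\hat U_{s'}(C\cup L)\qquad\text{for every }j.$$

If $\hat\lambda_L=0$, all scaled quantities below it vanish, so the two formulations have the same value. The program is feasible and bounded, and has size $N^{O(Kq^4)}$. The vector $y$ occurs only in the right-hand sides of the inequalities at the top sites.

Fix a rational optimal solution for $y=x$. Choosing $L$ according to $\lambda$ down each path gives every site $s$ a random context. Averaging over these choices, let $\bar y_s$ be the mean vector passed to $s$, let $\xi_s$ be the mean of the set $L$ chosen at $s$, and let $\bar\beta_{s,D}$ be the mean of $\beta_D$. Averaging (6) from the top down gives

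$$\bar y_s\le x_R,\qquad\xi_s+\sum_D\bar\beta_{s,D}D\le x_{B_s},\qquad\sum_D\bar\beta_{s,D}\le\frac{x(B_s)}{q^4}\le\delta.\tag{7}$$

**Step 2: a network that realizes the solution.** Let $\theta_{s,C}=\sum_D\beta_Dc_{v,D}$ be the bundle credit at $(s,C)$. Let $J$ be a common denominator of these credits, of all the $\lambda$'s, and of the entries of all the vectors $y^L$.

Working from the top down, replace each site by $J$ sibling copies, each with its own subtree. A copy $\sigma$ of a non-leaf site $s$ receives private inputs $z_\sigma\in\mathbb R_+^{B_s}$ and $\zeta_\sigma\in\mathbb R_+$. A copy of a leaf site receives private inputs $z_\sigma\in\mathbb R_+^R$. For a copy $\sigma$ of $s=(v,R,Z)$, define

$$H_\sigma=\begin{cases}F_v\Big(A_s+\sum_{\tau\text{ strictly above }\sigma}z_\tau+\dfrac{z_\sigma}J\Big)&\text{if }v\text{ is a leaf},\\[2mm]\phi_v\Big(\sum_{\sigma'}\dfrac{a_{s'}}JH_{\sigma'}\Big)+\dfrac{\kappa+\zeta_\sigma}J&\text{otherwise},\end{cases}$$

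where $\sigma'$ ranges over the children of $\sigma$ and is a copy of $s'$. Let $H=\sum_{\sigma\text{ top}}(a_s/J)H_\sigma$.

Each term $(\kappa+\zeta_\sigma)/J$ is a leaf satisfying (2), carried upward by identity nodes. Every other leaf has bias at least $b_v$ and weights at most $\|w_v\|_\infty$. Hence $H\in\mathcal N(\Phi,\kappa)$.

Define a random integer input $Y$ from the top down. The $J$ sibling copies of $s$ share a context $C$.

- At a non-leaf site, assign each set $L$ to exactly $J\lambda_L$ of these copies, in uniformly random order. Let $z_\sigma$ be the set assigned to $\sigma$, and let $\zeta_\sigma=J\theta_{s,C}$.
- At a leaf site, let $z_\sigma$ be $J$ times the vector passed to $(s,C)$.

Since $\phi_v\ge\tilde\phi_v$, induction shows that the average of $H_\sigma(Y)$ over the siblings is at least the value of $(s,C)$ in our solution. So $H(Y)\ge U(x)$ always, and Definition 3 gives

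$$\gamma(\Phi,\kappa)\,U(x)\le P_H(\mathbb EY).\tag{8}$$

Along any path of copies, the choices have the same law as in Step 1. Thus $\mathbb Ez_\sigma=\xi_s$ and $\mathbb E\zeta_\sigma\le J\sum_D\bar\beta_{s,D}F_v(D)$ at non-leaf sites, and $\mathbb Ez_\sigma=J\bar y_s\le Jx_R$ at leaf sites.

For integer vectors $C\ge0$, let $Q_s(C)=F_v(A_s+C+x_R)$ at a leaf site, and otherwise let

$$Q_s(C)=\mathbb E_{L\sim\mathrm{Poi}(\xi_s)}\,\phi_v\Big(\sum_{s'}a_{s'}Q_{s'}(C+L)\Big)+\sum_D\bar\beta_{s,D}F_v(D).\tag{9}$$

Define $Q^J_s$ by the same recursion with $\kappa/J$ added to (9).

Now feed $H$ the input $\mathrm{Poi}(\mathbb EY)$, and condition on the vectors $z_\tau$ strictly above $\sigma$, with sum $C$. Induction and Jensen's inequality show that the conditional mean of $H_\sigma$ is at most $Q^J_s(C)$. As $J\to\infty$ through common denominators, $Q^J_s$ decreases to $Q_s$, by continuity and dominated convergence. So (8) yields

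$$\gamma(\Phi,\kappa)\,U(x)\le\sum_{s\text{ top}}a_sQ_s(0).\tag{10}$$

**Step 3: comparison with the original network.** Consider sibling sites (or top sites) $s=(v,R,Z)$ that differ only in $Z$. Let $v$ be in layer $h$, and let $A'$ be the sum of the seeds strictly above them. We claim that for every integer vector $C\ge0$,

$$\mathbb E_{Z\sim\pi_{v,R}}Q_s(C)\le c^h\,\mathbb EF_v(A'+C+\mathrm{Poi}(x_R)).\tag{11}$$

With (10), this proves the lemma. Leaves are affine, so (11) is an equality for $h=0$. For $h\ge1$, fix $Z$ and put $A=A'+Z+C$. We treat the small elements, the bundles and the seed in turn.

*Small elements.* Fix $L$, and let $W=A+L+\mathrm{Poi}(x_{R'})$ and $\mu=\mathbb EG_v(W)$. By induction, the argument of $\phi_v$ in (9) is at most $c^{h-1}\mu$. Since $W\ge Z$, every $i\in R'$ satisfies

$$G_v(i\mid W)\le G_v(i\mid Z)\le2\delta^2G_v(Z)\le2\delta^2\mu.$$

Lemma 1(b) and (c) give $\operatorname{Var}G_v(W)\le2\delta^2\mu^2$. Hence

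$$\mathbb E(\mu-G_v(W))_+=\tfrac12\,\mathbb E|G_v(W)-\mu|\le\delta\mu.$$

For $\mu>0$ we have $\phi_v(t)\ge\phi_v(\mu)\min(1,t/\mu)$, so $\mathbb EF_v(W)\ge(1-\delta)\phi_v(\mu)$. The latter is trivial for $\mu=0$. Also $\phi_v(c^{h-1}\mu)\le c^{h-1}\phi_v(\mu)$. Averaging over $L$, the first term of (9) is at most

$$\frac{c^{h-1}}{1-\delta}\,\mathbb EF_v(A+\mathrm{Poi}(\xi_s+x_{R'})).$$

*Bundles.* Let $d=\sum_D\bar\beta_{s,D}D$. For $t\in[0,1]$, put $W_t=A+\mathrm{Poi}(\xi_s+x_{R'}+td)$ and $\psi(t)=\mathbb EF_v(W_t)$. By Lemma 1,

$$\psi'(t)=\sum_D\bar\beta_{s,D}\sum_{i\in D}\mathbb EF_v(i\mid W_t)\ge\sum_D\bar\beta_{s,D}\,\mathbb EF_v(D\mid W_t)\ge\sum_D\bar\beta_{s,D}\big(F_v(D)-\psi(1)\big).$$

Integrating and using (7),

$$\psi(0)+\sum_D\bar\beta_{s,D}F_v(D)\le(1+\delta)\psi(1)\le(1+\delta)\,\mathbb EF_v(A+\mathrm{Poi}(x_R)).$$

Therefore

$$Q_s(C)\le c^{h-1}\,\frac{1+\delta}{1-\delta}\,\mathbb EF_v(A'+Z+C+\mathrm{Poi}(x_R)).$$

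*The seed.* Let $W'=A'+C+\mathrm{Poi}(x_R)$, independent of $Z\sim\pi_{v,R}$. By Lemmas 1 and 2,

$$\mathbb EF_v(W'+Z)\le\mathbb EF_v(W')+\delta\sum_{i\in R}x_i\,\mathbb EF_v(i\mid W')\le(1+\delta)\,\mathbb EF_v(W').$$

The last two displays give (11). ∎

### A.3 Completing the proof

An optimal dual solution of the program at $y=x$ gives an affine function $\ell_0\ge U$ with nonnegative slopes and $\ell_0(x)=U(x)$. Put $\ell=(1+\delta)^K\ell_0$. Lemma 3 gives $\ell\ge F$ on sets, and Lemma 4 gives

$$\gamma(\Phi,\kappa)\,\ell(x)\le\left(\frac{(1+\delta)^3}{1-\delta}\right)^KP_F(x)\le e^{5K\delta}P_F(x)\le(1+\epsilon)P_F(x).$$

The running time is $N^{O(Kq^4)}=N^{O(K^5/\epsilon^4)}$. ∎

## B Proof of Theorem 2

We need a lower bound on a network in terms of its leaves.

**Lemma 6.** *For every network $F$ and every $y\ge0$, there are numbers $\omega_u\ge0$, indexed by the leaves with $F_u(y)>0$, such that $\sum_u\omega_u=F(y)$ and*

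$$F(z)\ge\sum_u\omega_u\min\big(1,F_u(z)/F_u(y)\big)\qquad\text{for all }z\ge0.$$

*Proof.* The statement holds for leaves and is preserved by nonnegative sums. Suppose $m$ is such a lower bound for $G_v$, and $G_v(y)>0$. Since $0\le m\le G_v(y)$, concavity gives $F_v\ge\phi_v(m)\ge m\,F_v(y)/G_v(y)$, which has the required form. If $G_v(y)=0$, take all coefficients zero. ∎

Put $\delta=1/\lceil12/\epsilon\rceil$, and let $W=\mathrm{Poi}(x)$.

**Step 1: preprocessing.** Let $F$ have depth $K$. Apply (4) with $\delta/K$ in place of $\delta$, and replace each $\phi_v$ by $(1+\delta/K)\tilde\phi_v$. This does not decrease $F$ on sets, and it increases $F$ by a factor of at most $e^\delta$ everywhere. So assume that all activations are rational and piecewise linear.

Put $\theta=\delta^2\min(1,\kappa)/4$ and $\hat F(z)=F(z+\theta x)\ge F(z)$. Define $\hat F_v$ and $\hat G_v$ likewise. We claim that

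$$(1-\delta)P_{\hat F}(x)\le P_F((1+\delta)x)\le(1+\delta)P_F(x).\tag{12}$$

The second inequality is Lemma 1(b). For the first, condition on $W$ and apply Lemma 6 to the network $F(W+\cdot)$ at $y=\theta x$. Evaluate the bound at an independent $W'=\mathrm{Poi}(\delta x)$.

Consider a leaf $u$, and let $\mu=w_u\cdot x$. If $\mu=0$, its minimum in Lemma 6 equals $1$ almost surely. If $\mu>0$, then $b_u>0$, and the minimum falls short of $1$ by at most $\theta\mu/b_u$, and only when $w_u\cdot W'<\theta\mu\le\delta\mu/2$. The variable $w_u\cdot W'$ has mean $\delta\mu$ and, by (2), variance at most $\delta\mu b_u/\kappa$. By Chebyshev's inequality, the expected shortfall is at most

$$\frac{\theta\mu}{b_u}\cdot\frac{4b_u}{\kappa\delta\mu}\le\delta.$$

Averaging over $W$ proves (12).

**Step 2: a stopping problem.** Since $\kappa>0$, induction shows that a node with $\hat F_v(0)=0$ vanishes identically. Delete such nodes; if the output vanishes there is nothing to prove. Treat the output as one more node, with the identity activation.

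Put $g_v=\hat F_v/\hat F_v(0)\ge1$ and $g=\hat F/\hat F(0)$. For non-leaf $v$,

$$g_v=\psi_v\Big(\sum_u\rho_{vu}g_u\Big),\qquad\rho_{vu}=\frac{a_{vu}\hat F_u(0)}{\hat G_v(0)},\qquad\psi_v(t)=\frac{\phi_v(t\,\hat G_v(0))}{\hat F_v(0)}.$$

Each row of $\rho$ sums to $1$. Each $\psi_v$ is an activation with $\psi_v(1)=1$, so its right derivative on $[1,\infty)$ is nonincreasing and lies in $[0,1]$. Define a random *offer* $O_v\in[1,\infty]$ by $\Pr[O_v>t]=\psi_v'(t+)$ for $t\ge1$. Then

$$\psi_v(t)=\mathbb E\min(t,O_v)\qquad(t\ge1).$$

Consider a walk that starts at the output and moves down to a leaf with transition probabilities $\rho$. At each non-leaf node $v$ it displays an independent offer $O_v$. A player who knows $z$ may accept the current offer and pay it. A player who accepts no offer pays $g_u(z)$, where $u$ is the final leaf. By backward induction, the least expected payment is $g(z)$. We let the walk continue to its leaf even after an acceptance.

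For a leaf $u$ with $\mu=w_u\cdot x$, we have $g_u(W)=1+w_u\cdot W/(b_u+\theta\mu)$. Hence

$$\sqrt{\mathbb E\,g_u(W)^2}\le1+\frac{\mu+\sqrt{\mu b_u/\kappa}}{b_u+\theta\mu}\le1+\frac1\theta+\frac1{2\sqrt{\kappa\theta}}\le\sigma:=\frac3\theta.\tag{13}$$

In particular $\mathbb Eg(W)\le\sigma$, since the player may decline every offer.

**Step 3: keeping few offers.** Put

$$\tau=\frac{\delta^2}{3\sigma^2},\qquad J=\left\lceil\frac\sigma{\tau\delta}\right\rceil,\qquad K'=\left\lceil\frac J{\tau^2}\right\rceil.$$

The *level* of an offer $O$ is $\lceil O/\delta\rceil$. We mark pairs $(v,j)$ with $j\le J$ from the bottom layer up, and call an offer marked if its node and level form a marked pair. The pair $(v,j)$ is marked if, after leaving $v$, the walk meets no marked offer of level $j$ with probability at least $\tau$.

Each marked offer is the last marked offer of its level with conditional probability at least $\tau$. Each level has at most one last offer, so the expected number of marked offers is at most $J/\tau$. The walk therefore meets more than $K'$ of them with probability at most $\tau$.

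In the *restricted* problem, only the first $K'$ marked offers may be accepted, and an offer of level $j$ costs $j\delta$. Let $\tilde g(z)$ be its value. The player has fewer options and pays no less, so $\tilde g\ge g$.

Let $H_{v,r}$ be the restricted value just after leaving $v$, when the next $r$ marked offers are usable. Write $\Pr_v$ for probability over the rest of the walk. By the Markov property,

$$H_{v,0}=\sum_u\Pr\nolimits_v[\text{end at }u]\,g_u,$$

and for $r\ge1$,

$$\begin{aligned}H_{v,r}={}&\sum_{v',j}\Pr\nolimits_v[\text{next marked offer is }(v',j)]\,\min(j\delta,H_{v',r-1})\\&+\sum_u\Pr\nolimits_v[\text{no marked offer, end at }u]\,g_u.\end{aligned}$$

So $\tilde F=\hat F(0)\,\tilde g=\hat F(0)\,H_{\text{output},K'}$ is a network of depth $K'$ whose activations are truncations and the identity. Its leaves $g_u$ satisfy (2). The marks and coefficients are computed in polynomial time by dynamic programming over the layers.

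**Step 4: the cost of the restriction.** Take $z=W$, independent of the walk and the offers. The restricted player simulates an optimal unrestricted player. When the latter accepts an offer of level $j\le J$, the former accepts the first marked offer of level $j$ from that moment on, including the current one, if that offer is usable.

The restricted player pays at most $\delta$ more, unless one of three events occurs.

1. The simulated player accepts an offer above $J\delta\ge\sigma/\tau$. This has probability at most $\tau$ by Markov's inequality.
2. It accepts an unmarked offer of level $j\le J$, and no marked offer of that level follows. This has probability at most $\tau$ by the marking rule.
3. There are more than $K'$ marked offers. This has probability at most $\tau$ by Step 3.

On these events, any further cost is at most the payment at the final leaf. By (13) and the Cauchy–Schwarz inequality,

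$$\mathbb E\tilde g(W)\le\mathbb Eg(W)+\delta+\sigma\sqrt{3\tau}=\mathbb Eg(W)+2\delta\le(1+2\delta)\,\mathbb Eg(W).$$

Together with Step 1, the Poisson value grows by a factor of at most $e^\delta\frac{1+\delta}{1-\delta}(1+2\delta)\le e^{6\delta}\le1+\epsilon$. Finally, $K'=O(\sigma^7\delta^{-7})=O(\epsilon^{-21}\min(1,\kappa)^{-7})$. ∎

## C Proof of Theorem 4

A Label Cover instance is a bipartite graph with a map $\pi_c:\Sigma\to\Sigma'$ on each edge $c$. A labeling satisfies $c$ if $\pi_c$ sends its left label to its right label. The PCP theorem and parallel repetition [19] give the following. For every $\tau>0$, there are fixed alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\tau$ fraction can.

**The gadget.** Write $\gamma=\gamma(\Phi,\kappa)$, and assume $\epsilon<1$. Choose $H\in\mathcal N(\Phi,\kappa)$ and $Y$ with $\nu=\mathbb EH(Y)>0$ and $P_H(\mathbb EY)<(\gamma+\epsilon)\nu$. By continuity, we may assume that $Y$ has rational probabilities.

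For an integer $m\ge\max\|Y\|_1$, write $Y$ as a sum of unit vectors, pad the list with zero vectors to length $m$, and shuffle it uniformly. Call the result $\omega=(\omega_1,\dots,\omega_m)$. Each entry is the $i$-th unit vector with probability $\mathbb EY_i/m$.

Let $M_m$ be a sum of $m$ independent copies of $\omega_1$. As $m\to\infty$, it converges in law to $\mathrm{Poi}(\mathbb EY)$, with bounded second moments. Since $H$ grows at most linearly, we can fix $m\ge\kappa/\epsilon$ with

$$\mathbb EH(M_m)\le(\gamma+2\epsilon)\nu.$$

Then fix $\tau>0$ with $\binom m2\tau\max_{\|z\|_1\le m}H(z)\le\epsilon\nu$.

**The instance.** Let $\mathcal X$ be the left side of a Label Cover instance. The ground set is $[m]\times\mathcal X\times\Sigma$. An independent set contains at most one triple $(h,x,a)$ for each pair $(h,x)$. Thus $k=m|\mathcal X|$, and a base consists of $m$ labelings of $\mathcal X$.

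Consider the following experiment. Choose a right vertex with probability proportional to its degree. Choose $m$ independent uniform edges $c_1,\dots,c_m$ at that vertex, with left ends $x_1,\dots,x_m$. Choose independent copies $\omega^j$ of $\omega$, one for each $j\in\Sigma'$. Put

$$z(h,x,a)=\begin{cases}\omega_h^{\pi_{c_h}(a)}&\text{if }x=x_h,\\0&\text{otherwise}.\end{cases}$$

For each outcome, make a copy of $H$ in which leaf $u$ has zero bias and gives element $i$ the weight

$$b_u/k+(1-\kappa/k)\,w_u\cdot z(i).$$

Let $f$ be the sum of these copies, weighted by the probabilities of the outcomes. There are polynomially many outcomes, and $f$ has type $\Phi$. If $\kappa>0$, then (2) puts the weights of leaf $u$ in $[b_u/k,\,b_u/\kappa]$, so the instance is $\kappa$-balanced. For a base $A$, writing $z(A)=\sum_{i\in A}z(i)$, we have

$$f(A)=\mathbb EH\big((1-\kappa/k)\,z(A)\big).$$

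**Completeness.** Use the left part of a satisfying labeling $m$ times. All $m$ projected labels equal the label $j$ of the chosen right vertex, so $z(A)=\sum_h\omega^j_h$ has the law of $Y$. By concavity and $H(0)\ge0$,

$$f(A)\ge(1-\kappa/k)\nu\ge(1-\epsilon)\nu.$$

**Soundness.** Fix a base $A$ and two indices $h\ne h'$. Given the right vertex, the $h$-th and $h'$-th projected labels are independent. They agree with probability at most the largest probability of a value of the $h$-th.

The mean of that maximum is the fraction of edges satisfied by the $h$-th left labeling together with its best right labeling. It is therefore at most $\tau$. So all $m$ projected labels are distinct, except with probability at most $\binom m2\tau$. When they are distinct, $z(A)$ has the law of $M_m$. Hence

$$f(A)\le\mathbb EH(z(A))\le(\gamma+3\epsilon)\nu.$$

The gap is $(\gamma+3\epsilon)/(1-\epsilon)$, and rescaling $\epsilon$ proves the first statement. For the second, choose $\Phi$ with $\gamma(\Phi,\kappa)\le\gamma(\kappa)+\epsilon/2$. ∎

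## D Proof of Theorem 5

### D.1 One layer

We have $\mathbb E\min(j,\mathrm{Poi}(j))=j-je^{-j}j^j/j!$. So the examples $H(z)=\min(\kappa+z,\kappa+j)$ with $Y\equiv j$ show that the gap is at most $\alpha(\kappa)$.

For the converse, note that a nonnegative sum of leaves again satisfies (2). Every activation is a nonnegative mixture of the identity and truncations, and constants and affine functions have ratio $1$. After scaling, it therefore suffices to treat

$$H(z)=\kappa+\min(B,w\cdot z),\qquad\|w\|_\infty\le1,\quad B\ge0.$$

Put $X=w\cdot Y$. The variable $w\cdot\mathrm{Poi}(\mathbb EY)$ is compound Poisson, with a jump measure $\nu_0$ that places mass $\mathbb EY_i$ at $w_i$. Let $\nu_1$ be the expectation of the measure with mass $\lfloor X\rfloor$ at $1$ and mass $1$ at $X-\lfloor X\rfloor$.

A list of numbers in $[0,1]$ with sum $X$ is majorized by $(1,\dots,1,X-\lfloor X\rfloor)$, after padding with zeros. So $\int\psi\,d\nu_1\le\int\psi\,d\nu_0$ for every concave $\psi$ with $\psi(0)=0$. Let $S_t$ be compound Poisson with jump measure $(1-t)\nu_0+t\nu_1$, and let $\chi=\min(B,\cdot)$. Then

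$$\frac d{dt}\mathbb E\chi(S_t)=\mathbb E\int\chi(y\mid S_t)\,d(\nu_1-\nu_0)(y)\le0.$$

It remains to bound $\mathbb E\chi(S_1)$ from below.

For $u\in[0,1)$, put $j_u=\lfloor B+u\rfloor$ and $\mu_u=\mathbb E\lfloor X+u\rfloor$. Replacing each jump $y$ of $S_1$ by $\lfloor y+u\rfloor\in\{0,1\}$ gives a Poisson variable of mean $\mu_u$. Since $\int_0^1\lfloor y+u\rfloor\,du=y$ and the minimum is jointly concave,

$$\mathbb E\chi(S_1)\ge\int_0^1\mathbb E\min(j_u,\mathrm{Poi}(\mu_u))\,du.$$

On the other hand,

$$\mathbb E\chi(X)=\int_0^1\mathbb E\min(j_u,\lfloor X+u\rfloor)\,du\le\int_0^1\min(j_u,\mu_u)\,du.$$

Finally, for every integer $j\ge0$ and every $\mu\ge0$,

$$\kappa+\mathbb E\min(j,\mathrm{Poi}(\mu))\ge\alpha(\kappa)\,(\kappa+\min(j,\mu)).$$

Indeed, this holds at $\mu=0$ and at $\mu=j$, and the left side is concave and nondecreasing in $\mu$. Integrating over $u$ proves (a). ∎

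### D.2 Arbitrary depth

The upper bound follows from (a). For the lower bounds, take $H$ and $Y$ as in Definition 3. Put $x=\mathbb EY$, $\nu=\mathbb EH(Y)\le H(x)$ and $\lambda=1-P_H(x)/\nu$. We may assume $\lambda>0$.

Apply Lemma 6 at $x$. Let $s_u=b_u/H_u(x)$ and $s=\sum_u\omega_us_u/H(x)$. Evaluating the bound at $z=0$ gives $H(0)\ge s\nu$.

By (2), the variable $H_u(\mathrm{Poi}(x))/H_u(x)$ has mean $1$ and variance at most $s_u(1-s_u)/\kappa$. Its expected shortfall below $1$ is at most half its standard deviation. Since $\sqrt{s(1-s)}$ is concave, Lemma 6 gives

$$4\kappa\lambda^2\le s(1-s).$$

In particular, $\lambda\le1/(4\sqrt\kappa)$.

Next we use the differential inequality of [7]. By Lemma 1, $\psi(t)=P_H(tx)$ satisfies

$$\psi'(t)\ge\mathbb EH(Y\mid\mathrm{Poi}(tx))\ge\nu-\psi(t),$$

where $Y$ and the Poisson vector are independent. Hence $\nu-\psi(1)\le(\nu-H(0))/e$, which gives $s\le1-e\lambda$.

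Let $\kappa\le e^2/4$. If $\lambda\le1/(2e)$, then $\lambda\le e/(e^2+4\kappa)$ already. Otherwise $s\le1-e\lambda<1/2$, so $4\kappa\lambda^2\le e\lambda(1-e\lambda)$, which rearranges to the same bound. ∎

### D.3 Power activations

Let $\gamma^*$ be the claimed value. A chain of units computing $(\kappa+z)^p$, with $Y\equiv j$, shows that $\gamma(\Phi,\kappa)\le\gamma^*$.

For the converse, we first show that $P_H$ is concave. Call $G\ge0$ *negative definite* if $\sum_{i,j}c_ic_jG(z_i+z_j)\le0$ whenever $z_i\ge0$ and $\sum_ic_i=0$. Leaves have this property, and nonnegative sums preserve it. So does the map $G\mapsto G^p$ for $0<p\le1$, by a theorem of Schoenberg [5, Chapter 3, Section 2]. Thus $H$ is negative definite.

With $W=\mathrm{Poi}(x)$, the Hessian of $P_H$ at $x$ has entries

$$\mathbb E\big[H(W+i+j)-H(W+i)-H(W+j)+H(W)\big].$$

Taking $z_0=W/2$, $z_i=W/2+i$ for each input $i$, and $c_0=-\sum_ic_i$ shows that it is negative semidefinite. Hence $P_H(\mathbb EY)\ge\mathbb EP_H(Y)$, and it suffices to prove $P_H(y)\ge\gamma^*H(y)$ for a fixed integer vector $y$.

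Applying Jensen's inequality at each node gives, by induction,

$$H(z)\ge\sum_r\omega_r\left(\frac{H_{u_r}(z)}{H_{u_r}(y)}\right)^{p_r},\qquad\sum_r\omega_r=H(y).$$

Here $\omega_r\ge0$, $p_r\in E$, and the $u_r$ are leaves with $H_{u_r}(y)>0$. A constant leaf contributes ratio $1$. Scale any other leaf so that $\|w_u\|_\infty=1$. Then

$$H_u(z)=(b_u-\kappa)+\int_0^1\Big(\kappa+z\big(\{i:w_u(i)>t\}\big)\Big)\,dt.$$

So $H_u(\mathrm{Poi}(y))/H_u(y)$ is a convex combination of the constant $1$ and of variables distributed as $(\kappa+\mathrm{Poi}(j))/(\kappa+j)$, for integers $j\ge1$. By Jensen's inequality, its $p_r$-th moment is at least $\gamma^*$. This proves the formula.

When $\kappa=0$, the variable $\mathrm{Poi}(j)/j$ is an average of $j$ copies of $\mathrm{Poi}(1)$, so concavity puts the infimum at $j=1$. When $\kappa>0$, use $t^p\ge t\,(1-(1-p)(t-1))$, which follows from the convexity of $t^{p-1}$. It bounds each expectation below by

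$$1-\frac{(1-p)\,j}{(\kappa+j)^2}\ge1-\frac1{4\kappa}.\qquad∎$$
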